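# Thresholds for useless entanglement in random quantum states and channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper bounds on one-way distillable entanglement and quantum capacity are often obtained by removing the anti-degradable part of a state or channel. We ask when the whole of a typical state or channel is *useless*, meaning that one-way protocols extract neither entanglement nor secret key from it, even with arbitrary anti-degradable assistance. For a Haar-random channel with input and output dimension $d$ and environment dimension $r$, and for the corresponding random state, we prove a sharp threshold at $r=d^2/2$. If $r\le d(d-1)/2$, the channel almost surely has positive quantum capacity together with an erasure channel of any given erasure probability below one and sufficiently large dimension. If $r\ge(1/2+\delta)d^2$ for a fixed $\delta>0$, it is useless with probability tending to one, so its quantum and private capacities are exactly zero. Just above the threshold it is neither anti-degradable nor PPT.

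A small amount of white noise moves the transition down to $r\approx d$. With noise of weight $1/(4\log d)$, the unassisted quantum capacity is with high probability positive for $r\le d/2$ and zero for $r\ge Cd\log d$. In the latter range the anti-degradable part has vanishing weight as long as $r=o(d^2)$. We also prove, in every finite dimension, that a state with no anti-degradable part is never useless.

## I. Introduction

### A. Background

Local operations and messages from Alice to Bob turn a state $\rho_{AB}$ into ebits at an optimal rate $E_{D,\to}(\rho)$, and into secret key at an optimal rate $K_\to(\rho)$. The corresponding quantities for a channel are its quantum capacity $Q$ and its private capacity $P$. All four are given by regularized formulas [2], [3], so a proof that one of them vanishes must control every block length.

The best-known reason for them to vanish is no-cloning, which applies to anti-degradable states and channels. Decompositions into degradable and anti-degradable parts give upper bounds in other cases [4], [5]. Zhu, Zhu and Wang [1] made this into a general method. They find the largest anti-degradable part by a semidefinite program and bound the contribution of the remainder, which they call the squeezed state. They tested the method on random states and channels of small dimension. Their work suggests two questions. Is the remainder really useful? And how much of the useless entanglement of a typical state does the method find?

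Anti-degradability is now known not to be the only cause of uselessness. Zhu and Wang [8] introduced *complete observable shadowing* and used it to prove $Q=P=0$ for a qutrit channel that is neither anti-degradable nor PPT. Hirche [9] related the underlying channel order to assistance by erasure channels. On the other hand, every qubit channel and every depolarizing channel that is not anti-degradable has positive capacity with symmetric side channels [10]. The PPT criterion and its recent generalization [11] also force $Q=0$, but they do not exclude secret key or superactivation [7].

Much less is known for typical channels of large dimension. Consider a Haar-random channel on $\mathbb C^d$ with an environment of dimension $r$. Its coherent information is almost surely positive for $r<d$ [12]. It becomes PPT at $r\sim4d^2$ [13], and to our knowledge this gives the largest previously known range in which $Q=0$. Lancien's results [14] show that it is typically not anti-degradable for $r<d^2/8$.

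### B. Main contributions

We call a state or channel *useless* if its one-way entanglement and key rates are zero even after tensoring with an arbitrary anti-degradable resource. In particular, a useless channel has zero capacity with symmetric side channels [6]. We prove the following.

1. **A sharp threshold (Theorem 8).** Haar-random channels on $\mathbb C^d$ are almost surely not useless for $r\le d(d-1)/2$. For each fixed $\delta>0$, they are useless with high probability for $r\ge(1/2+\delta)d^2$. The same holds for random induced states.

2. **Noisy expanders are useless (Theorems 4 and 7).** Suppose that a channel on $\mathbb C^d$ contains white noise of weight $\varepsilon$ and is within $\sqrt{\varepsilon/d}$ of the completely depolarizing channel in the $2\to2$ norm. Then it is useless. For noisy Haar-random channels this applies once $r\ge Cd/\varepsilon$. With $\varepsilon=1/(4\log d)$, it locates the vanishing of the *unassisted* capacities up to a logarithmic factor in $r$.

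3. **What squeezing leaves is useful (Theorem 5).** Every state with no anti-degradable part yields entanglement together with an arbitrarily lossy erasure channel of sufficiently large dimension.

Anti-degradability does not explain these zero-capacity results (Proposition 12). The channels in item 1 are neither anti-degradable nor PPT when $r/d^2$ tends to a limit between $1/2$ and $c_*\approx0.592$. The random channels in item 2 have anti-degradable weight at most $(2+o(1))\varepsilon$ when $r=o(d^2)$. So squeezing can remove almost nothing from a channel that is entirely useless.

Our certificate of uselessness is a form of the shadowing condition of [8], written in terms of signed symmetric extensions. What is new is the construction of such certificates for generic channels, down to the rank at which they cease to exist. We do not determine whether the unassisted capacity of the noiseless Haar-random channel vanishes for $d\le r\le d^2/2$.

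Section II sets up the certificate. Section III proves the two deterministic results, and Section IV treats random channels. Section V concludes. The random matrix estimates are proved in the appendices.

## II. Signed extensions and useless entanglement

### A. Preliminaries

All systems are finite-dimensional, and logarithms have base two. We write $\operatorname{Tr}$ for the trace and $\operatorname{tr}$ for the normalized trace, and likewise for partial traces. Identity factors are often omitted. The operator norm is $\|X\|$, the Hilbert–Schmidt norm is $\|X\|_{\rm HS}$, and $\|X\|_2=(\operatorname{tr}X^\dagger X)^{1/2}$. The norms of a linear map induced by $\|\cdot\|$ and $\|\cdot\|_2$ are $\|\cdot\|_{\infty\to\infty}$ and $\|\cdot\|_{2\to2}$. The Choi operator of a channel is $J_{\mathcal N}=\sum_{ij}|i\rangle\langle j|\otimes\mathcal N(|i\rangle\langle j|)$.

Let $B'$ be a copy of $B$, let $F$ swap $B$ and $B'$, and put $|\Omega\rangle=\sum_i|ii\rangle_{BB'}$. For $X$ on $AB$, write $X_1=X\otimes I_{B'}$ and $X_2=FX_1F$. An operator $\sigma\ge0$ on $AB$ is anti-degradable if and only if it has a positive $F$-invariant extension to $ABB'$ [5]. The *anti-degradable weight* of a state is
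$$
\Gamma(\rho)=\max\{\operatorname{Tr}\sigma:\ 0\le\sigma\le\rho,\ \sigma\text{ anti-degradable}\}.
$$
When it is nonzero, it equals $2^{-\mathcal R_{\max,\rm ADG}(\rho)}$, where $\mathcal R_{\max,\rm ADG}$ is the reverse max-relative entropy of [1]. If $\Gamma(\rho)<1$ and $\sigma$ is optimal, the squeezed state is $\omega=(\rho-\sigma)/(1-\Gamma(\rho))$. By optimality, $\Gamma(\omega)=0$.

**Definition 1.** A state $\rho$ is *useless* if $E_{D,\to}(\rho\otimes\sigma)=K_\to(\rho\otimes\sigma)=0$ for every anti-degradable state $\sigma$. A channel $\mathcal N$ is *useless* if $Q(\mathcal N\otimes\mathcal A)=P(\mathcal N\otimes\mathcal A)=0$ for every anti-degradable channel $\mathcal A$.

We use the coding theorems of [2], [3]. The coherent information is an achievable entanglement rate, and $I(X:B)-I(X:E)$ is an achievable key rate when $X$ is an outcome of Alice's measurement. Also, $P\ge Q$, and $Q$ is at least the one-way distillable entanglement of the Choi state.

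Let $\mathcal E_{p,D}$ be the $D$-dimensional erasure channel with *transmission* probability $p$. Its Choi state is
$$
\mathsf e_{p,D}=p\,\Phi_D+(1-p)\,\frac ID\otimes|\bot\rangle\langle\bot|,
$$
where $\Phi_D$ is maximally entangled. It is anti-degradable for $p\le1/2$, and teleportation with it implements $\mathcal E_{p,D}$. The following lemma is a version of the argument of Smith and Yard [7]; see also [8], [17].

**Lemma 1.** If $K_\to(\rho)>0$ and $p>0$, then $E_{D,\to}(\rho\otimes\mathsf e_{p,D})>0$ for all sufficiently large $D$.

**Proof.** Fix $\eta>0$. On sufficiently many copies, Alice has an instrument that produces a bit $X$ and a public message $T$ with $H(X|ET)\ge1-\eta$ and $H(X|BT)\le\eta$. She implements it coherently in everything except $T$. Given $T$, the state is then pure on $XCBE$, where $C$ holds her remaining registers.

She sends $C$ through $\mathcal E_{p,D}$. If it arrives, the coherent information from $X$ to Bob is $H(X|ET)-H(X|BCT)$, where these entropies are evaluated with $X$ measured. Otherwise it is $H(X|ECT)-H(X|BT)$. The average is at least $p(1-\eta)-\eta$, which is positive for small $\eta$. ∎

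### B. Dominated signed extensions

For $X$ on $ABB'$, define $X^\sharp=(XF)^{T_{B'}}$. For $Y,Z$ on $AB$,
$$
(Y_1XZ_2)^\sharp=Y_1X^\sharp Z_1,\qquad I^\sharp=|\Omega\rangle\langle\Omega|,\qquad \|X^\sharp\|\le d_B\|X\|. \tag{1}
$$
If $X=\sum_{I,J}X^{IJ}\otimes e_I\otimes e_J$, where $e_I,e_J$ are the matrix units of $B,B'$, then $X^\sharp$ is the block matrix $(X^{IJ})_{I,J}$, up to a relabelling of columns.

**Definition 2.** A *signed extension* of $\rho_{AB}\ge0$ is a Hermitian operator $\tau$ on $ABB'$ with $F\tau F=\tau$ and $\operatorname{Tr}_{B'}\tau=\rho$. It is *dominated* if
$$
-\rho_1\le\tau^\sharp\le\rho_1. \tag{2}
$$
Let $\mathcal U$ be the set of positive operators that have a dominated signed extension.

The operator $\tau^\sharp$ is Hermitian because $\tau$ commutes with $F$.

**Remark 1.** For a purification $\psi_{ABE}$, the equation $\operatorname{Tr}_{B'}[\tau X_{B'}]=\operatorname{Tr}_E[\psi\,\mathcal J(X)]$ assigns to each observable $X$ of Bob an estimator $\mathcal J(X)$ for Eve. Condition (2) controls its variance. The mechanism is thus that of [8]. We include a direct proof because we also need it for states with forward communication.

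**Proposition 2.** The set $\mathcal U$ contains all anti-degradable operators. It is closed under sums, tensor products, completely positive maps on $A$, and channels on $B$. Every state in $\mathcal U$ is useless, and so is every channel whose Choi operator lies in $\mathcal U$.

**Proof.** Write a vector on $ABB'$ as $v=\sum_i|a_i\rangle\otimes(X_i\otimes I)|\Omega\rangle$, and set $\hat v=\sum_i|a_i\rangle\otimes X_i$. Let $\hat v_B$ and $\hat v_{B'}$ be the maps $BB'\to ABB'$ in which the $X_i$ act on the indicated system. For any signed extension,
$$
\langle w|\rho_1|v\rangle=\operatorname{Tr}[\rho\,\hat v\hat w^\dagger],\qquad
\langle w|\tau^\sharp|v\rangle=\operatorname{Tr}[\tau\,\hat v_{B'}\hat w_B^\dagger]. \tag{3}
$$
Taking $\hat v=|a\rangle\otimes I$ gives
$$
\tau^\sharp(I_A\otimes|\Omega\rangle)=\rho_1(I_A\otimes|\Omega\rangle). \tag{4}
$$

*Closure properties.* If $\tau\ge0$, then (3) and the Cauchy–Schwarz inequality give (2). Closure under sums and under maps on $A$ is immediate. Condition (2) says that $\tau^\sharp=\rho_1^{1/2}C\rho_1^{1/2}$ for a Hermitian contraction $C$, so it is preserved by tensor products.

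For a channel $\Lambda$ on $B$, use the extension $\tau'=(\Lambda\otimes\Lambda)(\tau)$. With $\hat z=(\mathrm{id}\otimes\Lambda^\dagger)(\hat v)$, the Kadison–Schwarz inequality gives
$$
|\langle v|\tau'^\sharp|v\rangle|=|\langle z|\tau^\sharp|z\rangle|\le\operatorname{Tr}[\rho\,\hat z\hat z^\dagger]\le\operatorname{Tr}[(\mathrm{id}\otimes\Lambda)(\rho)\,\hat v\hat v^\dagger].
$$
It follows that $\mathcal U$ is closed under one-way LOCC.

*A fidelity bound.* Let $\rho\in\mathcal U$ be a two-qubit state. After twirling, $\operatorname{Tr}\rho(\sigma_j^T\otimes\sigma_k)=t\,\delta_{jk}$ for the Pauli matrices, and the ebit fidelity is $(1+3t)/4$. Put $H=\rho_1-\tau^\sharp$, so that $0\le H\le2\rho_1$. Define
$$
V_j=I_A\otimes(\sigma_j\otimes I)|\Omega\rangle,\qquad N_j=V_j-\sigma_j^T\otimes|\Omega\rangle .
$$
By (4), $HV_j=HN_j$. By (3), $\operatorname{Tr}N_j^\dagger\rho_1N_j=2(1-t)$. Therefore $\operatorname{Tr}V_j^\dagger HV_j\le4(1-t)$. The symmetry of $\tau$ and (3) also give
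$$
\operatorname{Tr}\big[\sigma_z^T(V_y^\dagger HV_x-V_x^\dagger HV_y)\big]=\operatorname{Tr}\rho\,(\sigma_z^T\otimes[\sigma_x,\sigma_y])=2it .
$$
By Cauchy–Schwarz, $2t\le8(1-t)$. So the fidelity is at most $17/20$.

*Rates.* The closure properties and the fidelity bound show that $E_{D,\to}=0$ on $\mathcal U$. Lemma 1 with $p=1/2$ then shows that $K_\to=0$ on $\mathcal U$. Since $\mathcal U$ is closed under tensoring with anti-degradable states, its states are useless.

Finally, suppose that $J_{\mathcal N}\in\mathcal U$ and $P(\mathcal N\otimes\mathcal A)>0$ for an anti-degradable $\mathcal A$. Some ensemble then has positive private information through a tensor power of $\mathcal N\otimes\mathcal A$. Purifying the ensemble gives an output state with $K_\to>0$. This state is obtained from a tensor power of $J_{\mathcal N}\otimes J_{\mathcal A}$ by a completely positive map on Alice's side, so it lies in $\mathcal U$. This is a contradiction. ∎

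We will verify (2) through the following lemma. It says that an extension only has to resemble the product $x_1x_2$ after the rearrangement $\sharp$.

**Lemma 3.** Let $x\ge0$ act on $AB$, with support projector $P$ and $x\ge\varepsilon P$ for some $\varepsilon>0$. Let $u$ be Hermitian and $F$-invariant, with $u=P_1uP_1$ and $\operatorname{tr}_{B'}u=x$. If
$$
\|(u-x_1x_2)^\sharp\|\le\varepsilon d_B,
$$
then $x\in\mathcal U$.

**Proof.** The operator $\tau=u/d_B$ is a signed extension of $x$. By symmetry $u=P_1uP_2$, so $\tau^\sharp=P_1\tau^\sharp P_1$. Taking inverses on the support, put
$$
C=x_1^{-1/2}\tau^\sharp x_1^{-1/2},\qquad V=d_B^{-1/2}x_1^{1/2}(I_A\otimes|\Omega\rangle).
$$
By (1) and the hypothesis, $\|C-VV^\dagger\|\le1$. By (4), $CV=V$. Thus the Hermitian operator $C$ is the identity on the range of $V$, and it agrees with $C-VV^\dagger$ on the orthogonal complement. Hence $\|C\|\le1$. ∎

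## III. Applications to individual states and channels

### A. Noisy expanders are useless

Let $\mathcal D(X)=\operatorname{Tr}(X)I/d$. For a channel on $\mathbb C^d$, put $\lambda(\mathcal N)=\|\mathcal N-\mathcal D\|_{2\to2}$.

**Theorem 4.** Let $\mathcal N$ be a channel on $\mathbb C^d$, and let $\varepsilon>0$. If $\mathcal N-\varepsilon\mathcal D$ is completely positive and $d\,\lambda(\mathcal N)^2\le\varepsilon$, then $J_{\mathcal N}\in\mathcal U$. In particular, $\mathcal N$ and its Choi state are useless.

**Proof.** Put $x=dJ_{\mathcal N}$ and $h=x-I$. Then $x\ge\varepsilon I$ and $\operatorname{tr}_Bh=0$. The operator
$$
u=I+h_1+h_2+h_1h_2+h_2h_1=x_1x_2+h_2h_1 \tag{5}
$$
is Hermitian and $F$-invariant, and $\operatorname{tr}_{B'}u=x$.

Write $h=\sum_Ih^I\otimes e_I$, and define the $d^2\times d^2$ matrix $L$ by $L_{I,(a,a')}=h^I_{aa'}$. It is $d$ times the matrix of $\mathcal N-\mathcal D$, so $\|L\|=d\lambda(\mathcal N)$. Up to the relabelling of columns, the entry of $(h_2h_1)^\sharp$ in row $(a,I)$ and column $(J,a')$ is $\sum_{a''}h^J_{aa''}h^I_{a''a'}$. This is the matrix $(I_A\otimes L)(L^T\otimes I_A)$. Its norm is at most $d^2\lambda(\mathcal N)^2\le\varepsilon d$, so Lemma 3 applies. ∎

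### B. Squeezed states are useful

For a state with support projector $P$, let $\mathcal K=\operatorname{ran}P_1\cap\operatorname{ran}P_2$. Then
$$
\Gamma(\rho)=0\quad\Longleftrightarrow\quad\mathcal K=\{0\}. \tag{6}
$$
Indeed, a positive symmetric extension of any $\sigma\le\rho$ is supported on $\mathcal K$. Conversely, the marginal of the projector onto $\mathcal K$ is anti-degradable and is bounded by a multiple of $\rho$.

**Theorem 5.** Suppose that $\Gamma(\rho_{AB})=0$, and let $0<p<1$. Then $K_\to(\rho\otimes\mathsf e_{p,d_B})>0$, and $E_{D,\to}(\rho\otimes\mathsf e_{p,D})>0$ for all sufficiently large $D$. In particular, this holds for the squeezed state of every state that is not anti-degradable.

**Proof.** Choose a purification $\psi_{ABE}$ whose marginal on $E$ is invertible. Purify $\mathsf e_{p,d_B}$ as
$$
\sqrt p\,|\Phi\rangle_{A'B'}|\bot\rangle_{E'}+\sqrt{1-p}\,|\Phi\rangle_{A'E'}|\bot\rangle_{B'} .
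$$
Since $A'$ is a copy of $B$, Alice can measure the projector $P_{AA'}$. Let $X=1$ if she obtains $P$, and $X=0$ otherwise. Let $\omega_0,\omega_1$ be Eve's conditional states.

Suppose that Bob tests for $\Phi_{BB'}$. When the test succeeds, the remaining vector is proportional to $\psi_{AA'E}$, which is fixed by $P_{AA'}$. So the test never succeeds when $X=0$, and it succeeds with some probability $b>0$ when $X=1$.

Next we show that $\omega_0$ is invertible. It is block diagonal in the erasure flag. In the block where Eve receives the erased system, take a nonzero vector $v$ on $EE'$. The vector $z=\langle v|(\psi_{ABE}\otimes\Phi_{A'E'})$ is nonzero and satisfies $P_{AB}z=z$. The number $\langle v|\omega_0|v\rangle$ is a positive multiple of $\|(I-P_{AA'})z\|^2$, which is nonzero by (6). The other block is proportional to the $E$-marginal of this one, so it is invertible too.

Alice now accepts each copy with a probability depending on $X$, and announces which copies she accepts. She can arrange that $\Pr(X=1)=t$ on accepted copies, for any $t\in(0,1)$. On these copies,
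$$
I(X:BB')\ge bt\log(1/t),\qquad I(X:EE')\le t\,D(\omega_1\|\omega_0).
$$
The first quantity is larger for small $t$, so the key rate is positive.

By Lemma 1, $E_{D,\to}(\rho\otimes\mathsf e_{p,d_B}\otimes\mathsf e_{p,D})>0$ for large $D$. For $D\ge d_B$, two copies of $\rho\otimes\mathsf e_{p,D}$ produce this state by one-way LOCC. ∎

**Remark 2.** The comparison of $t\log(1/t)$ with $t$ is the support-asymmetry argument of Zhu and Wang [15], which is related to Siddhu's log-singularities [16]; see also [9]. Our addition is that measuring the support of $\rho$ itself produces this asymmetry whenever $\Gamma(\rho)=0$.

## IV. Applications to random channels

From now on $A=B=\mathbb C^d$. The Haar-random channel $\mathcal N$ applies a Haar-random isometry $\mathbb C^d\to\mathbb C^d\otimes\mathbb C^r$ and discards $\mathbb C^r$. The dimension $r$ may depend on $d$. The abbreviation w.h.p. means with probability tending to one as $d\to\infty$, and $o(\cdot)$ estimates for random quantities hold in probability.

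Let $G$ be a $d^2\times r$ matrix of independent centered complex Gaussians of variance $d^{-2}$. Put $W=GG^\dagger$ and $W_A=\operatorname{Tr}_BW$. The random induced state is $\rho=W/\operatorname{Tr}W$, and we may take $J_{\mathcal N}=W_A^{-1/2}WW_A^{-1/2}$ [18]. The two differ by an invertible filter on $A$. Such a filter preserves membership in $\mathcal U$, anti-degradability, the PPT property, and the condition $\Gamma=0$.

### A. Random channels with white noise

The following expansion estimate is of a standard kind. Appendix A gives the proof, which follows Pisier [19].

**Lemma 6.** There is an absolute constant $C_0$ such that, for any $r\ge1$, w.h.p. $\lambda(\mathcal N)^2\le C_0/r$ and $\|(d/r)W_A-I\|\le C_0/\sqrt r$.

**Theorem 7.** Let $\mathcal N_\varepsilon=(1-\varepsilon)\mathcal N+\varepsilon\mathcal D$, where $\varepsilon\in(0,1]$ may depend on $d$. If $r\ge C_0d/\varepsilon$, then w.h.p. $\mathcal N_\varepsilon$ and its Choi state are useless. For every $r$, w.h.p.
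$$
Q(\mathcal N_\varepsilon)\ge\log\frac d{r+C_0}-2\varepsilon\log d-H_2(\varepsilon),
$$
where $H_2$ is the binary entropy. In particular, for $\varepsilon=1/(4\log d)$, w.h.p. $Q(\mathcal N_\varepsilon)>0$ if $r\le d/2$, and $Q(\mathcal N_\varepsilon)=P(\mathcal N_\varepsilon)=0$ if $r\ge4C_0d\log d$.

**Proof.** Since $\lambda(\mathcal N_\varepsilon)\le\lambda(\mathcal N)$, the first claim follows from Theorem 4 and Lemma 6.

For the second, use the maximally mixed input. The output has purity at most $(1+C_0/r)/d$, so its entropy is at least $\log d-\log(1+C_0/r)$. The Choi state has entropy at most $\log r+2\varepsilon\log d+H_2(\varepsilon)$. The difference bounds the coherent information from below. ∎

### B. The sharp threshold without noise

**Theorem 8.** Let $\mathcal N$ be the Haar-random channel and $\rho$ the random induced state.

1. If $1\le r\le d(d-1)/2$, then almost surely $\Gamma(\rho)=0$. For every $p\in(0,1)$, both $E_{D,\to}(\rho\otimes\mathsf e_{p,D})$ and $Q(\mathcal N\otimes\mathcal E_{p,D})$ are then positive for all sufficiently large $D$.
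2. If $r\ge(1/2+\delta)d^2$ for a fixed $\delta>0$, then w.h.p. $\rho$ and $\mathcal N$ are useless. In particular,
$$
E_{D,\to}(\rho)=K_\to(\rho)=Q(\mathcal N)=P(\mathcal N)=0 .
$$

The difficulty in part 2 is that $W$ has a large kernel when $r<d^2$. Any dominated extension must be supported exactly on $\mathcal K$, which rules out (5). Its marginal must also be exactly right, because an approximate certificate does not survive tensor powers. We replace (5) by an infinite series with the correct support, and then repair its marginal.

Suppose for now that $c=r/d^2$ tends to $c_\infty\in(0,1)$. Let $\mu$ be the free Poisson law with rate $c$. It has an atom of mass $1-c$ at zero, and density $\sqrt{(t_+-t)(t-t_-)}/(2\pi t)$ on $[t_-,t_+]$, where $t_\pm=(1\pm\sqrt c)^2$. Fix a set $\Sigma$ consisting of $0$ and a compact interval in $(0,\infty)$ whose interior contains the limiting interval $[t_-,t_+]$. W.h.p. the spectrum of $W$ lies in $\Sigma$ [25]. In particular, the support projector $P$ of $W$ is a continuous function of $W$.

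A *letter* is a real continuous function $a$ on $\Sigma$ with $\mu(a)=0$, and we identify it with $a(W)$. It may depend on $d$, provided that it converges uniformly. A *polynomial letter* has the form $q-\mu(q)$ for a fixed real polynomial $q$. Polynomial letters approximate every letter uniformly.

We say that $a_j$ has *colour* $j$. When further copies of $B$ are needed, $a_j$ acts on $AB_j$, with $B_1=B$ and $B_2=B'$. A product of letters is a *reduced word* if adjacent letters have different colours.

The next three lemmas are proved in Appendices B, C and D.

**Lemma 9.** Let $a$ be a letter with $\lim\mu(a^2)<1$. There are constants $C$ and $\theta<1$ such that w.h.p., for all $n$, both alternating products of $a_1$ and $a_2$ of length $n$ have norm at most $C\theta^n$.

**Lemma 10.** Let $v$ be a fixed reduced word in the colours $1,2$.

1. If $v$ contains colour $2$, then $\|\operatorname{tr}_{B'}v\|=o(1)$.
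2. If the colour sequence of $v$ is not empty, $(1)$, $(2)$ or $(1,2)$, then $\|v^\sharp\|=o(d)$.

**Lemma 11.** Suppose that $1/2<c_\infty<1$. There is a constant $C$ such that w.h.p. the following holds. For every Hermitian $Y=PYP$, there is a Hermitian $F$-invariant $z=P_1zP_1$ with $\operatorname{tr}_{B'}z=Y$ and $\|z\|\le C\|Y\|$.

**Proof of Theorem 8.** *Part 1.* For a subspace $S\subset A\otimes B$, the space $\mathcal K$ is the sum of its two $F$-eigenspaces
$$
\mathcal K_+=(S\otimes B')\cap(A\otimes\mathrm{Sym}^2B),\qquad \mathcal K_-=(S\otimes B')\cap(A\otimes\Lambda^2B).
$$
Each condition $\mathcal K_\pm=\{0\}$ is Zariski open in the Grassmannian of $r$-dimensional subspaces.

A three-tensor vanishes if it is antisymmetric in one pair of indices and symmetric in another pair. Identify $A$ with $B$. Then $S\subset\Lambda^2\mathbb C^d$ gives $\mathcal K_+=\{0\}$, and $S\subset\mathrm{Sym}^2\mathbb C^d$ gives $\mathcal K_-=\{0\}$. Both choices are available when $r\le d(d-1)/2$. The two open sets are therefore nonempty and have full measure. Now apply (6) and Theorem 5 to $\rho$ and to the Choi state of $\mathcal N$.

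*Part 2.* We show that w.h.p. $W\in\mathcal U$. By passing to subsequences, we may assume that $c\to c_\infty\in(1/2,\infty]$.

First let $c_\infty<1$. Put
$$
x=W/c,\qquad a=P/c-I,\qquad h=x-P/c .
$$
Then $a$ and $h$ are letters, $x=I+a+h$, and $h=Ph$. Moreover,
$$
\mu(a^2)=\frac{1-c}c,
$$
whose limit is below one exactly when $c_\infty>1/2$.

Let $u$ be the sum of all reduced words in the colours $1,2$ whose letters are all $a$, apart from one block of zero, one or two adjacent letters $h$. The empty word is included. There are $O(n)$ such words of length $n$. By Lemma 9, w.h.p. the series converges with a geometric tail bound independent of $d$.

The family of words is invariant under reversal and under exchange of colours, so $u$ is Hermitian and $F$-invariant. Words beginning with $h_1$ are fixed by left multiplication by $P_1$. The remaining words form pairs $v,\ a_1v$, where $v$ does not begin with colour $1$, and such a pair sums to $P_1v/c$. Hence $u=P_1uP_1$.

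The words without colour $2$ sum to $x_1$. The words with colour sequence empty, $(1)$, $(2)$ or $(1,2)$ sum to $x_1x_2$. Apply Lemma 10 to a truncation of the series, and bound the tail by Lemma 9 and (1). This gives
$$
\|\operatorname{tr}_{B'}u-x\|=o(1),\qquad \|(u-x_1x_2)^\sharp\|=o(d).
$$
Apply Lemma 11 to $Y=x-\operatorname{tr}_{B'}u$. The resulting operator $z$ has norm $o(1)$, so $\|z^\sharp\|=o(d)$. The operator $u+z$ has marginal exactly $x$. Since w.h.p. $x\ge\varepsilon P$ for a constant $\varepsilon>0$, Lemma 3 gives $x\in\mathcal U$.

If $c_\infty=1$, divide the columns of $G$ into three nearly equal groups. Then $2W$ is the sum of the three Wishart matrices formed from pairs of groups. Each has limiting ratio $2/3$, so w.h.p. each lies in $\mathcal U$, and so does their sum.

If $c_\infty>1$, the lower edge of the Wishart spectrum and Lemma 6 give $dJ_{\mathcal N}\ge(1-c_\infty^{-1/2})^2-o(1)$ and $d\lambda(\mathcal N)^2=o(1)$. Theorem 4 applies. ∎

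**Remark 3.** Counting dimensions gives $\dim\mathcal K_+\ge d\,(r-d(d-1)/2)$. So every state of rank above $d(d-1)/2$ has $\Gamma>0$. To leading order, a random state becomes entirely useless at the rank where it first has any anti-degradable part.

### C. Comparison with squeezing

Let $m(c)=\int\sqrt{t/c}\,d\mu(t)$. By Cauchy–Schwarz, $m(c)^2<c$, and $m(1)^2=(8/3\pi)^2>1/2$. Let $c_*\in(1/2,1)$ be the smallest solution of $m(c)^2=1/2$. Numerically, $c_*\approx0.592$.

**Proposition 12.**

1. If $r/d^2\to c_\infty\in(1/2,c_*)$, then w.h.p. $\rho$ and $\mathcal N$ are neither anti-degradable nor PPT.
2. If $r\to\infty$ and $r=o(d^2)$, then the Choi state of $\mathcal N_\varepsilon$ has $\Gamma\le(2+o(1))\varepsilon$.

**Proof.** Let $g=1+a$ be bounded below by a positive constant on $\Sigma$, where $a$ is a letter with $\lim\mu(a^2)<1$. We use an identity familiar from resolvents of free sums [20]. For $0\le t\le1$,
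$$
(I+ta_1)\big[(I+ta_1)^{-1}+(I+ta_2)^{-1}-I\big](I+ta_2)=I-t^2a_1a_2 .
$$
By Lemma 9, w.h.p. the right side is invertible for all these $t$. The Hermitian operator in brackets equals $I$ at $t=0$, so it is positive at $t=1$. Pairing it with a positive symmetric extension gives
$$
\operatorname{Tr}[\sigma\,g(W)^{-1}]\ge\tfrac12\operatorname{Tr}\sigma\qquad\text{for every anti-degradable }\sigma. \tag{7}
$$

*Part 1.* Work with the limiting law. Let $f(t)=t/c$ and $y=\min(f,T)$. The ratio $\mu(\sqrt y)^2/\mu(y)$ equals $c>1/2$ for small $T$ and $m(c)^2<1/2$ for large $T$. Choose $T$ so that it equals $1/2$. Then $\mu(f-y)>0$.

The function $g_0=\sqrt y/\mu(\sqrt y)$ has mean $1$ and second moment $2$. Its maximum exceeds $2$, since otherwise it would take only the values $0$ and $2$, forcing $c=1/2$. It attains this maximum wherever $f>y$. Integrating over the nonzero spectrum, we have $\mu(y(2/g_0-1))=0$, and hence
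$$
\mu\big(f(2/g_0-1)\big)=\mu\big((f-y)(2/g_0-1)\big)<0 .
$$
For small $\eta>0$, the function $g=\eta+(1-\eta)g_0$ is strictly positive, has variance below one, and satisfies $\mu(f/g)<1/2$. Rescaled to have mean one for each $d$, it shows that w.h.p. $\rho$ violates (7). By Aubrun's theorem [13], w.h.p. $\rho$ is not PPT when $c_\infty<4$.

*Part 2.* Add independent columns to $G$ until its ratio is a small constant $c$. Let $P'$ be the support projector of the enlarged Wishart matrix. Apply (7) to this matrix with $g=1+(P'-c)/(2\sqrt c)$. Every anti-degradable $\sigma$ then satisfies
$$
\operatorname{Tr}\sigma(I-P')\ge\big(\tfrac12-O(\sqrt c)\big)\operatorname{Tr}\sigma .
$$
By Lemma 6, the filter $(dW_A/\operatorname{Tr}W)^{1/2}$ is $I+o(1)$. It takes the Choi state of $\mathcal N_\varepsilon$ to $(1-\varepsilon)\rho+\varepsilon\rho_A\otimes I/d$, which has weight at most $\varepsilon$ on $I-P'$. Thus $\Gamma\le(2+O(\sqrt c)+o(1))\varepsilon$. Let $c\to0$. ∎

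## V. Concluding remarks

The anti-degradable weight of [1] behaves very differently at zero and away from zero. Weight zero always implies usefulness. A small positive weight can already go with complete uselessness, as it does for the noisy random channels of Theorem 7. For noiseless Haar-random channels with equal input and output dimension, the appearance of an anti-degradable part and the loss of all assisted capacity have the same threshold $d^2/2$.

Two questions remain. The first is the width of the transition above $r=d(d-1)/2$. The second concerns the unassisted capacity for $d\ll r\le d(d-1)/2$. In this range the Haar-random channel is not useless, yet it lies within $O(d/r)$ in diamond norm of a useless channel. If its own quantum capacity is zero, then superactivation is generic there. If not, its capacity is destroyed by a vanishing amount of white noise.

## Appendix A. Proof of Lemma 6

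Reshape and rescale the columns of $G$ into $d\times d$ matrices $g_1,\dots,g_r$ with entries of variance $1/(dr)$. Put $S=\sum_eg_e^\dagger g_e=(d/r)W_A^T$. The Kraus operators of $\mathcal N$ are $g_eS^{-1/2}$.

By the standard bounds on Gaussian singular values [25], w.h.p. $\|S^{1/2}-I\|\le2/\sqrt r$. This gives the second claim. For $r<16$, the first claim follows from $\lambda(\mathcal N)\le r+1$. For $r\ge16$ we have $\|S^{-1/2}-I\|\le4/\sqrt r$, so it suffices to bound
$$
M=\sum_e\big(g_e\otimes\bar g_e-\mathbb E\,g_e\otimes\bar g_e\big),
$$
since $\sum_e\mathbb E\,g_e\otimes\bar g_e$ is the matrix of $\mathcal D$.

Let $k$ be even, and let $g'_e$ be independent copies. Jensen's inequality and the rotation $(g,g')\mapsto(g+g',g-g')/\sqrt2$ give
$$
\mathbb E\operatorname{Tr}|M|^k\le2^k\,\mathbb E\operatorname{Tr}\Big|\sum_eg_e\otimes\bar g'_e\Big|^k=2^k\sum_{e_1,\dots,e_k}\big(\mathbb E\operatorname{Tr}g_{e_1}^\dagger g_{e_2}\cdots g_{e_{k-1}}^\dagger g_{e_k}\big)^2 .
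$$
Each expected trace is nonnegative by Wick's formula, and at most $\mathbb E\operatorname{Tr}|g_1|^k$ by Hölder's inequality. Their sum is $\mathbb E\operatorname{Tr}|\sum_eg_e|^k=r^{k/2}\,\mathbb E\operatorname{Tr}|g_1|^k$.

For $k\sim3\log d$ and large $d$, we have $\mathbb E\operatorname{Tr}|g_1|^k\le d(3/\sqrt r)^k$. Therefore $\mathbb E\|M\|^k\le d^2(18/\sqrt r)^k$, and w.h.p. $\|M\|\le36/\sqrt r$. ∎

## Appendix B. Proof of Lemma 9

We use two published results.

- **Spectral comparison** [22, Theorem 1.2]. Let $X=A_0+\sum_i\gamma_iA_i$, where the $A_i$ are Hermitian $n\times n$ matrices and the $\gamma_i$ are independent standard real Gaussians. Let $X_{\rm free}$ be obtained by replacing the $\gamma_i$ with free standard semicircular elements. Put $\sigma^2=\|\sum_{i\ge1}A_i^2\|$ and $v=\sup_{|z|=1}\|\sum_{i\ge1}z_iA_i\|_{\rm HS}$. With probability at least $1-e^{-t^2}$, the spectrum of $X$ lies within $C(\sqrt{\sigma v}\,(\log n)^{3/4}+vt)$ of the spectrum of $X_{\rm free}$.

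- **Linearization** [23, Theorem 2.2]. Let $(x_i)$ and $(y_i)$ be finite self-adjoint tuples in unital $C^*$-algebras. Suppose that the spectrum of $b_0\otimes1+\sum b_i\otimes y_i$ is contained in that of $b_0\otimes1+\sum b_i\otimes x_i$ for all Hermitian matrices $b_i$. Then $x_i\mapsto y_i$ extends to a unital $*$-homomorphism of the generated $C^*$-algebras.

Regard $G_1=G\otimes I_{B'}$ and $G_2=FG_1$ as maps into $H_0=ABB'$ from two separate copies $H_1,H_2$ of $\mathbb C^r\otimes\mathbb C^d$. On $H_0\oplus H_1\oplus H_2$, consider $X_j=G_j+G_j^\dagger$ and the projector $p_0$ onto $H_0$. Then $W_j=p_0X_j^2p_0$.

Every fixed linear pencil in $X_1,X_2,p_0$ has $\sigma=O(1)$ and $v=O(d^{-1/2})$. Take $t=\log d$, and apply the Borel–Cantelli lemma to a countable dense set of pencils. Then apply linearization in the algebra of bounded sequences modulo null sequences. Almost surely, for every polynomial $q$,
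$$
\limsup_d\|q(W_1,W_2)\|\le\limsup_d\|q(\hat W_1,\hat W_2)\|, \tag{8}
$$
where the hats denote the free model of dimension $d$. The same holds if the coefficients of $q$ converge with $d$.

Realize each entry of $\hat G$ as $(\ell+\ell'^\dagger)/d$, using Fock space creation operators with mutually orthogonal ranges. Then $\hat G_j=L_j+M_j^\dagger$, where
$$
L_j^\dagger L_j=I,\qquad M_j^\dagger M_j=cI,\qquad \|L_1^\dagger L_2\|=\|\operatorname{tr}_{AB}F\|=1/d .
$$
Put $N_j=L_jL_j^\dagger$ and $S_j=L_jM_j/\sqrt c$. Then $N_j$ is a projector, $S_j$ is an isometry with $N_jS_j=S_j$, and
$$
\hat W_j=N_j+\sqrt c\,(S_j+S_j^\dagger)+cI .
$$
On the mutually orthogonal spaces $S_j^k\operatorname{ran}N_j^\perp$, this operator acts as the Jacobi matrix with diagonal $(c,c+1,c+1,\dots)$ and off-diagonal entries $\sqrt c$. That is the Jacobi matrix of $\mu$. So for a polynomial letter $a$ with $s=\mu(a^2)$,
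$$
N_j^\perp a(\hat W_j)N_j^\perp=0,\qquad \|a(\hat W_j)N_j^\perp\|=\sqrt s .
$$

We now argue as in Haagerup's inequality [24]. Split each letter of an alternating word of length $n$ as $NaN^\perp+NaN+N^\perp aN$. Any term in which $N_1$ meets $N_2$ has norm $O(1/d)$. Each remaining term consists of factors of the first kind, then at most one of the second kind, then factors of the third kind. There are $2n+1$ such terms. Hence the word has norm at most $C_a(2n+1)s^{(n-1)/2}+O(1/d)$.

Given the letter in the lemma, choose $s_0<1$ above its limiting variance. We apply the last bound to polynomial letters approximating it. The constant $C_a$ can be taken to be $\|a(\hat W_j)\|$. The matrix $\hat G$ is a rectangular circular element, so the spectrum of $\hat W_j$ is the support of $\mu$, and $C_a$ stays bounded along the approximation. By (8), for each fixed $n$ the alternating words in the original letter have limit superior at most $C(2n+1)s_0^{(n-1)/2}$. Choose an even $n$ for which this is below $1/2$. Submultiplicativity gives the claim for all lengths. ∎

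## Appendix C. Moment estimates and proof of Lemma 10

For permutations $\alpha,\beta\in S_n$, let $\alpha_A$ and $\beta_B$ permute the $n$ copies of $A$ and of $B$. Let $\#$ count cycles. Wick's formula gives
$$
\mathbb E\operatorname{Tr}[W^{\otimes n}(\alpha_A\otimes\beta_B)]=d^{\#\alpha+\#\beta}\sum_{\pi\in S_n}c^{\#\pi}\,d^{-\Delta(\pi,\alpha)-\Delta(\pi,\beta)}, \tag{9}
$$
where $\Delta(\pi,\alpha)=n+\#\alpha-\#\pi-\#(\pi^{-1}\alpha)$. By the genus inequality [21, Ch. 5], $\Delta$ is even and
$$
\Delta(\pi,\alpha)\ge2\big(\#\alpha-\text{number of orbits of }\langle\pi,\alpha\rangle\big). \tag{10}
$$
It vanishes exactly when $\pi$ preserves every cycle of $\alpha$ and is noncrossing on it.

For a monomial in $W_1,\dots,W_k$, the permutation $\alpha$ is a single cycle, and $\beta$ has one cycle for each colour. The leading terms of (9) are then the noncrossing partitions with monochromatic blocks. Consequently,
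$$
\mathbb E\operatorname{tr}q(W_1,\dots,W_k)=\varphi\big(q(w_1,\dots,w_k)\big)+O(d^{-2}), \tag{11}
$$
where the $w_j$ are free with law $\mu$ under the trace $\varphi$. Asymptotic freeness of this kind appears in [14]. Equations (9) and (10) also give $\operatorname{Var}(\operatorname{tr}q(W))=O(d^{-4})$.

**Lemma 13.** Let $a$ be a polynomial letter, and put $s=\mu(a^2)$. W.h.p. the following holds for $X\in\{A,B\}$ and every operator $y$ acting on $A$ alone or on $B$ alone:
$$
\|\operatorname{tr}_X(aya)-s\operatorname{tr}(y)I\|\le d^{-1/4}\|y\|_2,\qquad \|\operatorname{tr}_X(ay)\|\le d^{-1/4}\|y\| .
$$
Also, w.h.p. $\|\operatorname{tr}_A(a_1a_2)\|\le d^{-1/4}$. For a general letter, the first two estimates hold uniformly in $y$ with right side $o(1)\|y\|$.

**Proof.** Condition on the spectrum, so that $a=U\Lambda U^\dagger$ with $U$ Haar distributed. W.h.p. $\operatorname{tr}\Lambda=O(1/d)$ and $\operatorname{tr}\Lambda^2=s+O(1/d)$. By unitary invariance,
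$$
\mathbb E_U[aZa]=\kappa_1Z+\kappa_2\operatorname{tr}(Z)I,\qquad \kappa_1=O(d^{-2}),\quad \kappa_2=s+O(1/d). \tag{12}
$$
The coefficients are found by taking $Z=I$ and by taking the trace of the linear map. We also use concentration on the unitary group [25]: a function that is $L$-Lipschitz in $\|\cdot\|_{\rm HS}$ deviates from its mean by $t$ with probability at most $2\exp(-d^2t^2/CL^2)$.

For a unit vector $v$ in $A$ or in $B$, let $p_v$ be the corresponding rank-$d$ projector on $AB$. By (12), $\mathbb E_U\|p_vap_{v'}\|_{\rm HS}^2=s+O(1/d)$. The function $\|p_vap_{v'}\|_{\rm HS}$ is $O(1)$-Lipschitz in $U$. A $d^{-2}$-net of pairs $(v,v')$ has $\exp(O(d\log d))$ elements. So w.h.p., uniformly in $v$ and $v'$,
$$
\|p_vap_{v'}\|_{\rm HS}^2=s+O(d^{-1/3}).
$$

Let $v$ be a unit vector in the factor that is not traced out. For Hermitian $y=\sum_ky_kp_{v_k}$,
$$
\langle v|\operatorname{tr}_X(aya)|v\rangle=\frac1d\sum_ky_k\|p_vap_{v_k}\|_{\rm HS}^2=s\operatorname{tr}y+O(d^{-1/3})\|y\|_2 .
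$$
Splitting a general $y$ into Hermitian parts gives the first estimate. If $y$ acts on $X$, then
$$
|\langle v|\operatorname{tr}_X(ay)|v\rangle|\le d^{-1/2}\|p_vap_v\|_{\rm HS}\|y\|,
$$
which gives the second estimate. If $y$ acts on the other factor, use $\operatorname{tr}_X(ay)=\operatorname{tr}_X(a)\,y$.

Since $a_1a_2=a_1Fa_1F$, equation (12) gives $\mathbb E_U[a_1a_2]=\kappa_1I+\kappa_2F/d$. For a unit vector $v\in BB'$, we have $\|Z_j(I_A\otimes|v\rangle)\|_{\rm HS}\le\min(\|Z\|_{\rm HS},\sqrt d\,\|Z\|)$. Hence $\langle v|\operatorname{tr}_A(a_1a_2)|v\rangle$ is $O(d^{-1/2})$-Lipschitz in $U$. A net of small constant mesh has $\exp(O(d^2))$ elements, which gives the third estimate. The statement for general letters follows by uniform approximation. ∎

The next lemma allows a traced-out colour to be replaced by a free variable, even next to an arbitrary operator $Y$ that depends on $W$. Let $\mathcal B$ be the algebra of operators on $AB_1\cdots B_k$. Let $w$ have law $\mu$, be free from the operators on $A$, and commute with those on $B_1\cdots B_k$. Let $\mathsf E$ be the trace-preserving conditional expectation onto $\mathcal B$.

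**Lemma 14.** Let $u,u'$ be polynomials in $W_0,\dots,W_k$ of fixed degree with bounded coefficients. Let $\tilde u,\tilde u'$ be obtained by replacing $W_0$ with $w$. W.h.p., for all $Y\in\mathcal B$,
$$
\big\|\operatorname{tr}_{B_0}[uYu']-\mathsf E[\tilde uY\tilde u']\big\|_2=O(d^{-1/2})\,\|Y\|_2 .
$$

**Proof.** We may take $u,u'$ to be monomials, with $W_0$ occurring at least once. Put $R(Y)=\operatorname{tr}_{B_0}[uYu']$. Define $\bar R$ by using an independent copy of $W$ in colour $0$ and averaging over that copy.

We first compare $R$ with $\bar R$. The trace $\operatorname{Tr}(R^\dagger R)^n$ of the linear map is $d^{-2n}$ times a contraction of the form (9). There are two $A$-cycles, formed by the factors to the left and to the right of $Y$. There are two $B$-cycles for each of the colours $1,\dots,k$. Each of the $2n$ factors $R,R^\dagger$ contributes one further $B$-cycle, of colour $0$. An empty cycle contributes a factor $d$.

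Replacing one factor by its barred version restricts the sum in (9) to permutations $\pi$ that preserve its colour-$0$ cycle. By inclusion–exclusion, the expectation of $\operatorname{Tr}((R-\bar R)^\dagger(R-\bar R))^n$ is the sum over those $\pi$ that preserve none of these $2n$ cycles. Each such cycle then shares an orbit with another cycle, so (10) gives $\Delta(\pi,\beta)\ge2n$. The expectation is therefore $O(d^{2+2k-2n})$. Taking $n>2+2k$ shows that w.h.p. $\|R-\bar R\|_{2\to2}\le d^{-1/2}$.

Next we compute $\bar R$. Write $uYu'=X_0W_0X_1\cdots W_0X_l$, where the $X_i$ lie in $\mathcal B$ and one of them contains $Y$. Let $\gamma$ be the full cycle on $l$ points. Wick's formula gives
$$
\bar R(Y)=\sum_{\pi\in S_l}c^{\#\pi}d^{-\Delta(\pi,\gamma)}T_\pi .
$$
Here $T_\pi$ is the term indexed by $\pi$ in $\mathbb E[X_0gg^\dagger X_1\cdots gg^\dagger X_l]$, where $g$ is a square Gaussian matrix on $A$ with entries of variance $1/d$.

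Each $T_\pi$ is itself the expectation of such a product, with an independent $g$ assigned to each Wick pair. By Hölder's inequality, $\|T_\pi\|_2=O(\|Y\|_2)$ whenever $\|W\|=O(1)$. So the terms with $\Delta(\pi,\gamma)>0$ contribute $O(d^{-2})\|Y\|_2$.

For noncrossing $\pi$, the term $T_\pi$ is computed by repeatedly removing an interval block and applying $\operatorname{tr}_A$ to the operators between its consecutive members. All free cumulants of $w$ equal $c$. The sum of these terms is therefore the operator-valued moment–cumulant formula for $\mathsf E[X_0wX_1\cdots wX_l]$ [21, Ch. 9]. ∎

We use Lemma 14 together with the following form of freeness.

> $(*)$ The map $\mathsf E$ annihilates every product $X_0b^{(1)}X_1\cdots b^{(l)}X_l$ with $l\ge1$, where the $b^{(i)}$ are centered functions of $w$, the $X_i$ lie in $\mathcal B$, and $\operatorname{tr}_AX_i=0$ for $0<i<l$.

**Proof of Lemma 10.** By uniform approximation and (1), it suffices to treat polynomial letters.

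For part 1, apply Lemma 14 with colour $2$ traced out, $u=v$ and $u'=I$. The letters of colour $1$ have $\|\operatorname{tr}_Aa\|\le d^{-1/4}$ by Lemma 13. By $(*)$, the map $Y\mapsto(\operatorname{tr}_{B'}v)Y$ therefore has $2\to2$ norm $O(d^{-1/4})$. That norm equals $\|\operatorname{tr}_{B'}v\|$. So for polynomial letters, w.h.p.
$$
\|\operatorname{tr}_{B'}v\|=O(d^{-1/4}). \tag{13}
$$

For part 2, let $v_{ij}$ be the word $v$ with its colours $1,2$ replaced by $i,j$. The block description of $\sharp$ gives
$$
\operatorname{Tr}\big(v^\sharp v^{\sharp\dagger}\big)^2=d^5\operatorname{tr}\big[v_{12}v_{32}^\dagger v_{34}v_{14}^\dagger\big].
$$
Remove the first letter of $v$ if it has colour $1$, and the last letter if it has colour $2$. This writes $v=a_1zb_2$, where each of $a,b$ is a letter or the identity. By hypothesis $z$ is nonempty, begins with colour $2$, and ends with colour $1$. Up to a cyclic shift, the product under the trace is
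$$
z_{12}\,(b^2)_2\,z_{32}^\dagger\,(a^2)_3\,z_{34}\,(b^2)_4\,z_{14}^\dagger\,(a^2)_1 .
$$
Write each square as a scalar plus a centered function. Every resulting word is reduced and nonempty, so its free trace vanishes. By (11), $\mathbb E\|v^\sharp\|^4=O(d^3)$. Hence $\|v^\sharp\|=o(d)$. ∎

## Appendix D. Proof of Lemma 11

**Step 1: a reduction formula.** In Steps 1 and 2, $a$ is a polynomial letter and $s=\mu(a^2)$. In the setting of Lemma 14, let
$$
u=a_0X_1a_0\cdots X_{k-1}a_0,\qquad u'=a_0X'_{l-1}\cdots a_0X'_1a_0
$$
contain $k$ and $l$ letters of colour $0$. When $k=0$ or $l=0$, the corresponding word is the identity. Suppose that each $X_i,X'_i$ is $a_j$ or $a_ja_{j'}$, with distinct nonzero colours $j,j'$. Put $\Lambda_i(y)=\operatorname{tr}_A(X_iyX'_i)$. If $(k,l)\ne(0,0)$, then w.h.p.
$$
\operatorname{tr}_{B_0}[uYu']=\delta_{kl}\,s^k\Lambda_1\cdots\Lambda_{k-1}(\operatorname{tr}_AY)+O(d^{-1/4})\|Y\|_2, \tag{14}
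$$
where the error is measured in $\|\cdot\|_2$.

To prove this, pass to the free expression by Lemma 14. By Lemma 13 we may assume, at the stated cost, that $\operatorname{tr}_AX_i=\operatorname{tr}_AX'_i=0$. If exactly one of $k,l$ is zero, $(*)$ gives zero. Otherwise $(*)$ lets us replace $Y$ by $y=\operatorname{tr}_AY$, which commutes with $w$. Then
$$
a(w)\,y\,a(w)=sy+y\,(a^2-s)(w),
$$
and the second term again contributes zero. The first term is $s$ times an expression of the original form, with $k,l$ decreased by one and $Y$ replaced by $X_{k-1}yX'_{l-1}$, where $X_0=X_0'=I$. Induction proves (14).

**Step 2: two families of maps.** Put $\zeta_0=I$, $\zeta_k=a_2(a_1a_2)^{k-1}$ for $k\ge1$, and $\chi_k=(a_2a_1)^k$ for $k\ge0$. For linear maps of an operator $Z$ on $AB$, let $\approx$ mean that w.h.p. the difference has $2\to2$ norm $O(d^{-1/8})$. For fixed $k,l$, we claim that
$$
\operatorname{tr}_{B'}[\zeta_kZ_1\zeta_l]\approx\delta_{kl}\begin{cases}Z,&k=0,\\ s\operatorname{tr}_AZ,&k=1,\\ s^{2k-1}\operatorname{tr}(Z)I,&k\ge2,\end{cases} \tag{15}
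$$
$$
\operatorname{tr}_{B'}[\chi_kZ_2\chi_l^\dagger]\approx\delta_{kl}\begin{cases}\operatorname{tr}_BZ,&k=0,\\ s^{2k}\operatorname{tr}(Z)I,&k\ge1.\end{cases} \tag{16}
$$
The cases $k=l=0$ are identities. The other cases of (15) follow from (14) and Lemma 13.

For (16) with $Z=I$, repeatedly replace $a^2$ by $s+(a^2-s)$. This writes $\chi_k\chi_l^\dagger$ as $\delta_{kl}s^{2k}I$ plus reduced words containing colour $2$, and (13) applies.

Now let $\operatorname{tr}Z=0$. Introducing a third copy of $B$ gives
$$
\big\|\operatorname{tr}_{B_2}[\chi_kZ_2\chi_l^\dagger]\big\|_2^2=\operatorname{tr}\big[Z_3^\dagger\operatorname{tr}_{B_1}(uZ_2u')\big],
$$
where $u=(a_1a_3)^k(a_2a_1)^k$ and $u'=(a_1a_2)^l(a_3a_1)^l$. Apply (14) with colour $1$ traced out, and put $y=\operatorname{tr}_AZ$, which is traceless.

- If $k\ne l$, the main term vanishes.
- If $k=l\ge2$, the innermost map gives $\operatorname{tr}_A(aya)$, which is small by Lemma 13.
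- If $k=l=1$, the main term equals $s^2\|\operatorname{tr}_B(aya)\|_2^2$, which is also small by Lemma 13.

In each case the squared norm is $O(d^{-1/4})\|Z\|_2^2$. This proves (16).

**Step 3: the marginal map.** Now take $a=P/c-I$, so that $s=(1-c)/c$. Put $\zeta=\sum_{k\ge1}\zeta_k$ and $\chi=\sum_{k\ge0}\chi_k$. Let $\xi$ be $c^2$ times the sum of all alternating words in $a_1,a_2$, including the empty word. By Lemma 9, w.h.p. these series converge and have bounded norm. The operator $\xi$ is Hermitian and $F$-invariant. Grouping words by their first and last letters gives
$$
\xi=P_1(cI+\zeta)P_1=P_1\chi P_2 .
$$
On the space of operators $Z=PZP$, define
$$
\mathcal T(Z)=\operatorname{tr}_{B'}[\xi(Z_1+Z_2)\xi]=P\operatorname{tr}_{B'}\big[(cI+\zeta)Z_1(cI+\zeta)+\chi Z_2\chi^\dagger\big]P .
$$
It suffices to show that w.h.p. $\mathcal T$ is invertible with $\|\mathcal T^{-1}\|_{\infty\to\infty}\le C$. Indeed, $\mathcal T$ preserves adjoints, so we can then take $Z=\mathcal T^{-1}(Y)$ and $z=\xi(Z_1+Z_2)\xi$.

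Put $\kappa=s^2/(1-s)$, and define
$$
\Theta(Z)=P\big(s\operatorname{tr}_AZ+\operatorname{tr}_BZ+\kappa\operatorname{tr}(Z)I\big)P,\qquad \mathcal T_0=c^2\,\mathrm{id}+\Theta .
$$
Fix $\eta\in(0,1)$. Truncate both series, approximate $a$ by a polynomial letter, and apply (15) and (16). W.h.p. this gives a decomposition $\mathcal T=\mathcal T_0+\mathcal R+\mathcal S$ with
$$
\|\mathcal S\|_{\infty\to\infty}\le\eta,\qquad \|\mathcal R\|_{2\to2}\le C_\eta d^{-1/8},\qquad \|\mathcal R\|_{\infty\to\infty}\le C. \tag{17}
$$
Here $\mathcal S$ collects the truncation and approximation errors. The last constant does not depend on $\eta$, because $\mathcal R=\mathcal T-\mathcal T_0-\mathcal S$.

**Step 4: inversion.** The map $\Theta$ is positive semidefinite for the Hilbert–Schmidt inner product, so $\|\mathcal T_0^{-1}\|_{2\to2}\le c^{-2}$.

To bound $\mathcal T_0^{-1}$ in the other norm, substitute $P=c(I+a)$ and use Lemma 13. For traceless $y$, up to errors $o(1)\|y\|$,
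$$
\Theta(PyP)=sc^2\,PyP\quad\text{if $y$ acts on }B,\qquad \Theta(PyP)=c^2\,PyP\quad\text{if $y$ acts on }A.
$$
Also, $\Theta(P)=(1+s+\kappa)cP+o(1)$. Every $\Theta(Z)$ is a sum of operators of these three kinds, with $\|y\|$ and the coefficient of $P$ bounded by $C\|Z\|$. Therefore $\|q(\Theta)\|_{\infty\to\infty}=o(1)$, where
$$
q(t)=t\,(t-sc^2)(t-c^2)\big(t-(1+s+\kappa)c\big).
$$
The number $q(-c^2)$ is bounded away from zero, and $q(t)-q(-c^2)$ is divisible by $t+c^2$. Substituting $t=\Theta$ shows that w.h.p. $\|\mathcal T_0^{-1}\|_{\infty\to\infty}\le C$.

Let $\mathcal R'=\mathcal T_0^{-1}\mathcal R$. Operators on $AB$ satisfy $\|Z\|_2\le\|Z\|\le d\|Z\|_2$, so (17) gives
$$
\|\mathcal R'^{\,9}\|_{\infty\to\infty}\le d\,(c^{-2}C_\eta d^{-1/8})^9\longrightarrow0 .
$$
The lower powers of $\mathcal R'$ are bounded independently of $\eta$. By the Neumann series, w.h.p. $\|(\mathcal T_0+\mathcal R)^{-1}\|_{\infty\to\infty}\le C'$, with $C'$ independent of $\eta$. Choose $\eta<1/(2C')$. Then $\mathcal T$ is invertible and $\|\mathcal T^{-1}\|_{\infty\to\infty}\le2C'$. ∎
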